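# Exact Confidence Intervals for the Tail of a Gaussian Maximum, and When the Sample Variance Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botev, Mandjes and Ridder showed that the standard mixture estimator of the tail of a Gaussian maximum has an inefficient sample variance. They left open whether their sequential estimator shares this defect, and whether the defect can be avoided. We answer both questions. For every mean and nonsingular covariance, and bounded sample sizes, we find the exact exponential growth rate of the relative error of the sequential variance estimate. For unit variances we give explicit conditions under which this rate is positive and the coverage of the usual confidence interval tends to zero. We then construct an unbiased estimator with exact confidence intervals, whose variance estimate has a relative error depending only on the sample size. This holds for every dimension, mean, covariance with positive diagonal, and threshold. In real arithmetic, its expected cost has the same order as that of the mixture estimator.

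**Keywords.** Rare event simulation; Gaussian maximum; Second-order efficiency; Sequential importance sampling; Bonferroni remainder.

## 1 Introduction

Consider a vector $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ of dimension $d\ge2$ with positive variances, and write $N=\sum_i\mathbb I\{X_i\ge\gamma\}$. We wish to estimate
$$\ell=\ell(\gamma)=\mathbb P\big(\max_iX_i\ge\gamma\big)=\mathbb P(N\ge1),$$
and to know how accurate the estimate is. Such probabilities describe excursions of random fields (Adler et al., 2012) and failures of power grids (Owen et al., 2019).

Put $\beta_j=\mathbb E\binom Nj$. The identity $\sum_{j=0}^k(-1)^j\binom Nj=(-1)^k\binom{N-1}k$, valid for $N\ge1$, gives the classical expansion
$$\ell=B_k+(-1)^kr_k,\qquad B_k=\sum_{j=1}^k(-1)^{j-1}\beta_j,\qquad r_k=\mathbb E\Big[\binom{N-1}k;\,N\ge1\Big].\tag{1}$$
We abbreviate $\alpha=\beta_1=\sum_i\alpha_i$, where $\alpha_i=\mathbb P(X_i\ge\gamma)$, as well as $\beta=\beta_2$ and $r=r_1=\alpha-\ell$.

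The *mixture estimator* is $\breve\ell=\alpha/N$, sampled under the density $N/\alpha$ relative to $\mathbb P$. It goes back to Karp and Luby; see Owen et al. (2019) for its history and for variance bounds. Botev, Mandjes and Ridder (2015), henceforth BMR, proved in their Proposition 1 that the relative error of its sample variance diverges as $\gamma\uparrow\infty$. They proposed an upper bound on the variance as a substitute. They also introduced a sequential estimator, and left the efficiency of its sample variance undecided. Finally, they suggested a third estimator whose sample variance might have bounded relative error.

That property was studied in general by L'Ecuyer et al. (2010), and for log-normal sums, under the name *second-order efficiency*, by Botev et al. (2019). For unions, the closest later work is Andersen et al. (2018). Their second-order estimator is $\alpha-2\beta/N$, sampled under the density $\binom N2/\beta$.

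Section 2 gives a nonasymptotic form of BMR's proposition with a sharp constant, and extends it to all estimators that are bounded on one side. Section 3 settles the question about the sequential estimator, and shows that BMR's third estimator can fail too.

Section 4 contains the positive result. Given $B_k$, we estimate $\ell$ without bias and with variance $r_k^2/(n-2)$, where $n\ge5$ is the sample size. The variance estimate has squared relative error $(4n-10)/((n-3)(n-4))$ whenever $r_k>0$. The case $k=1$ needs only univariate normal probabilities. The case $k=2$ also needs bivariate ones, as BMR's variance bound does. For standard marginals, nonsingular $\Sigma$ and $d\ge3$, its variance is exponentially smaller than those of the mixture, sequential and second-order estimators.

The construction uses the gamma scheme of Huber (2017), and the idea of Karp et al. (1989) of testing random events until one is found to occur. Burkhardt et al. (2026) use related early stopping for DNF counting. We apply these tools to the remainder $r_k$, and prove a cost bound that is uniform in $\boldsymbol a$, $\Sigma$ and $\gamma$. Our constants are not optimized, and we report no simulations.

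## 2 Limits of the sample variance

Let $Y$ have variance $\sigma^2>0$ and finite kurtosis $\operatorname{Kurt}(Y)=\mathbb E(Y-\mathbb EY)^4/\sigma^4$. For independent copies, put $S_n^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. A standard computation gives
$$\frac{\operatorname{Var}(S_n^2)}{\sigma^4}=\frac{(n-1)^2}{n^3}\Big(\operatorname{Kurt}(Y)-\frac{n-3}{n-1}\Big).\tag{2}$$
For fixed $n\ge3$ this is of the order of $\operatorname{Kurt}(Y)$.

**Proposition 1 (One-Sided Estimators).** *Suppose that $Y\le b$ almost surely, or that $Y\ge b$ almost surely, and put $\delta=|b-\mathbb EY|$. Then*
$$\operatorname{Kurt}(Y)\ge\frac{\sigma^2}{\delta^2}-1,\qquad \frac{S_n}{\sqrt n}\le|b-\bar Y|,\qquad\mathbb P(S_n\ge\epsilon\sigma)\le\frac{\delta\sqrt n}{\epsilon\sigma}\quad(\epsilon>0).$$

*Proof:* Let $W=|b-Y|$ and $c=\sigma/\delta$. The inequality $(\mathbb EW^2)^2\le\mathbb EW\,\mathbb EW^3$ says that the skewness of $W$ is at least $c-1/c$. By Pearson's inequality, the kurtosis is at least one plus the squared skewness. This proves the first claim for $c\ge1$, and for $c<1$ it is trivial. Next, $S_n^2\le n^{-1}\sum W_i^2\le n\bar W^2$. Markov's inequality gives the last claim. $\square$

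Thus bounded kurtosis forces $\sigma=\mathcal O(\delta)$. Moreover, with $o(\sigma^2/\delta^2)$ replications, $S_n/\sigma$ tends to zero in probability.

**Example 1 (Mixture Estimators).** For $\breve\ell$ take $b=\alpha$ and $\delta=r$. We have
$$\operatorname{Var}(\breve\ell)=\alpha\eta-r^2,\qquad\eta=\mathbb E\big[(N-1)^2/N;\,N\ge1\big]\ge r/2.\tag{3}$$
Whenever the variance is positive, it follows that
$$\operatorname{Kurt}(\breve\ell)\ge\frac{\alpha}{2r}-2.$$
This contains BMR's proposition. It is sharp up to $o(1)$: for $d=2$ the estimator takes two values, and its kurtosis is $\alpha/(2r)-2+2r/(\alpha-2r)$.

For the second-order estimator $Y=\alpha-2\beta/N$, take $b=\alpha-\beta$ and $\delta=r_2$. The nonzero values of $Y-b$ are at least $\beta/3$, so
$$\operatorname{Var}(Y)\ge\beta r_2/3-r_2^2,\qquad\operatorname{Kurt}(Y)\ge\beta/(3r_2)-2.\tag{4}$$
Suppose that the marginals are standard, $\Sigma$ is nonsingular, $d\ge3$, and $\rho$ is the largest correlation. The bivariate tail asymptotics (BMR, Section 2) and a Chernoff bound for sums of three coordinates give
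$$r\asymp\beta=e^{-\gamma^2/(1+\rho)+o(\gamma^2)},\qquad r_2\le\beta_3\le\binom d3e^{-3\gamma^2/(2+4\rho)}.\tag{5}$$
Since $-1/2<\rho<1$, the kurtosis in (4) also grows exponentially in $\gamma^2$. $\square$

## 3 Precision of the sequential estimator

In this section $\boldsymbol a$ and a nonsingular $\Sigma$ are fixed, and $\gamma\uparrow\infty$.

BMR's Algorithm 1 has one stratum for each $i$. It draws $X_i$ given $X_i\ge\gamma$, and then visits the other coordinates in a fixed order $\prec$. Each $X_j$ is drawn from its law given the coordinates already drawn, truncated to $X_j\le X_i$. One replication is
$$V_i=\alpha_i\prod_{j\ne i}(1-w_j),\qquad w_j=\mathbb P\big(X_j>X_i\mid X_i,\,(X_l)_{l\prec j}\big).$$
Let $\hat p_i$ and $\hat\sigma_i^2$ be the sample mean and variance of $n_i$ replications, with independent strata. The algorithm reports $\hat\ell=\sum_i\hat p_i$ and $\hat v=\sum_i\hat\sigma_i^2/n_i$. We allow any order in each stratum, and any $n_i\ge3$ that stay bounded. The quantity in question is
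$$R(\gamma)=\operatorname{Var}(\hat v)/\operatorname{Var}^2(\hat\ell).$$

### 3.1 The Exact Growth Rate

Fix a stratum $i$, which we mostly omit from the notation. Regression on $X_i$ gives
$$X_j-X_i=G_j+c_j-b_jX_i,\qquad b_j=1-\Sigma_{ij}/\Sigma_{ii}\qquad(j\ne i).$$
Here the $c_j$ are constants, which vanish if $\boldsymbol a=\boldsymbol 0$, and $\boldsymbol G\sim\mathsf N(\boldsymbol0,\Gamma)$ is nondegenerate and independent of $X_i$. Let the linear form $\mu_j(\boldsymbol G)$ and the number $\tau_j^2>0$ be the conditional mean and variance of $G_j$ given $(G_l)_{l\prec j}$. Put
$$q(\boldsymbol g)=\tfrac12\boldsymbol g^\top\Gamma^{-1}\boldsymbol g,\qquad h_j(\boldsymbol g)=\big(b_j-\mu_j(\boldsymbol g)\big)/\tau_j.$$
Call $j$ *active* if $h_j\not\equiv0$. With $\min\emptyset=\infty$, and subscripts $\pm$ for positive and negative parts, define
$$J_i(p)=\begin{cases}\displaystyle\min_{j\text{ active}}\ \min_{\boldsymbol g:\ g_l\le b_l\ (l\prec j)}\Big\{q(\boldsymbol g)+\frac p2h_j(\boldsymbol g)_+^2\Big\}&\text{if all }b_j\ge0,\\[3mm]\displaystyle\min_{\boldsymbol g\le\boldsymbol b}\Big\{q(\boldsymbol g)+\frac{p-1}2\sum_jh_j(\boldsymbol g)_-^2\Big\}&\text{otherwise.}\end{cases}$$
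For $p\ge1$, each minimization over $\boldsymbol g$ is a convex quadratic program. Finally, let
$$\psi(p)=\min_i\Big\{\frac p{2\Sigma_{ii}}+J_i(p)\Big\},\qquad\Lambda=2\psi(2)-\psi(4).$$
These numbers are finite, because a stratum of largest variance has all $b_j>0$.

**Theorem 1 (Sample Variance of $\hat\ell$).** *For every $\boldsymbol a$, every nonsingular $\Sigma$ and all bounded $n_i\ge3$,*
$$\operatorname{Var}(\hat\ell)=e^{-\psi(2)\gamma^2+o(\gamma^2)},\qquad R(\gamma)=e^{\Lambda\gamma^2+o(\gamma^2)}.$$

*Proof:* By (2) and independence,
$$R(\gamma)\asymp\sum_i\mathbb E(V_i-\mathbb EV_i)^4\Big/\Big(\sum_i\operatorname{Var}V_i\Big)^2.\tag{6}$$
Since $\log\alpha_i\sim-\gamma^2/(2\Sigma_{ii})$, it suffices to show that, for $p=2,4$, the $p$-th central moment of $V_i/\alpha_i$ is $e^{-J_i(p)\gamma^2+o(\gamma^2)}$. An inactive $j$ has a constant $w_j\in(0,1)$. A stratum without active indices therefore has constant $V_i$ and can be ignored.

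Let $\mathbb Q_x$ and $\mathbb P_x$ be the sampling law and the original law given $X_i=x$. Put $\mathcal E_j=\{X_l\le X_i\text{ for all }l\prec j\}$. On the coordinates that precede $j$,
$$\frac{d\mathbb Q_x}{d\mathbb P_x}=\frac{\mathbb I\{\mathcal E_j\}}{\prod_{l\prec j}(1-w_l)}.\tag{7}$$
The analogous formula holds on all coordinates.

*Step 1: conditional moments.* Suppose that all $b_j\ge0$. With all indices restricted to active ones, put
$$U=1-\prod_j(1-w_j)=\sum_jw_j\prod_{l\prec j}(1-w_l).$$
Then $V_i/\alpha_i$ is a positive constant times $1-U$. Use (7) with $U\ge w_j$ for a lower bound, and with the last sum for an upper bound. For $p\ge1$ and a constant $C$ we obtain
$$\max_j\mathbb E_{\mathbb P_x}[w_j^p;\mathcal E_j]\le\mathbb E_{\mathbb Q_x}U^p\le C\sum_j\mathbb E_{\mathbb P_x}[w_j^p;\mathcal E_j].\tag{8}$$
If some $b_j<0$, put $U=V_i/\alpha_i$ instead. Then
$$\mathbb E_{\mathbb Q_x}U^p=\mathbb E_{\mathbb P_x}\Big[\prod_j(1-w_j)^{p-1};\ \max_jX_j\le x\Big].\tag{9}$$

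Substitute $\boldsymbol g=(\boldsymbol G+\boldsymbol c)/x$. Its density is a constant times $x^{d-1}e^{-x^2q(\boldsymbol g-\boldsymbol c/x)}$. The constraints become $g_l\le b_l$, and $w_j=\overline\Phi(xh_j(\boldsymbol g)+\text{const})$. Hence, locally uniformly in $\boldsymbol g$,
$$x^{-2}\log w_j\to-\tfrac12h_j(\boldsymbol g)_+^2,\qquad x^{-2}\log(1-w_j)\to-\tfrac12h_j(\boldsymbol g)_-^2.$$
The integrands in (8) and (9) are at most one, and the domains are convex with nonempty interior. Laplace's method gives, in both cases,
$$\mathbb E_{\mathbb Q_x}U^p=e^{-J_i(p)x^2+o(x^2)}.\tag{10}$$

*Step 2: the case $J_i(1)>0$.* The sampler has $X_i\ge\gamma$, and $X_i\le\gamma+1$ with probability tending to one. So (10) gives $\mathbb EU^p=e^{-J_i(p)\gamma^2+o(\gamma^2)}$.

It remains to center. Fix $\epsilon>0$. For large $\gamma$, (10) shows that $\mathbb E[U\mid X_i]\le\frac12\mathbb EU$ on $\{X_i\ge(1+\epsilon)\gamma\}$. Consequently
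$$\operatorname{Var}U\ge\tfrac14(\mathbb EU)^2\exp\Big(-\frac{2\epsilon+\epsilon^2}{2\Sigma_{ii}}\gamma^2+o(\gamma^2)\Big).$$
As $\epsilon$ is arbitrary, $\mathbb EU\le e^{o(\gamma^2)}\|U-\mathbb EU\|_2$. For $p=2,4$ the triangle inequality now yields
$$\tfrac12\|U-\mathbb EU\|_p\le\|U\|_p\le e^{o(\gamma^2)}\|U-\mathbb EU\|_p,$$
as required.

*Step 3: the case $J_i(1)=0$.* The minimizer must be $\boldsymbol g=\boldsymbol0$. So all $b_j\ge0$, some active $j$ has $b_j=0$, and $J_i\equiv0$. Choose a ball of values of $\boldsymbol G$ on which $\boldsymbol G+\boldsymbol c<\boldsymbol0$. On this ball $d\mathbb Q_x/d\mathbb P_x\ge1$ for $x>0$. Also, as $x\uparrow\infty$, the variable $1-U$ converges uniformly on the ball to
$$\prod_{j\text{ active},\ b_j=0}\Phi\big(-(c_j+\mu_j(\boldsymbol G))/\tau_j\big).$$
The limit is not constant, because $\log\Phi$ is strictly concave and these $\mu_j$ are nonzero. Thus $\operatorname{Var}U$ is bounded away from zero. Since $0\le U\le1$, both central moments are of order one. $\square$

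### 3.2 Equal Variances

Suppose that $\Sigma=(\rho_{ij})$ is a correlation matrix, and let $\rho=\max_{i\ne j}\rho_{ij}$. Call an ordered pair $(i,j)$ *critical* if $\rho_{ij}=\rho$. Call it *exposed* if $\mu_j\neq0$ in stratum $i$. Equivalently, $\rho_{jl}\ne\rho_{ij}\rho_{il}$ for some $l\prec j$.

**Theorem 2 (Inefficiency and Loss of Coverage).** *Let $\Sigma$ be a nonsingular correlation matrix, and let the $n_i\ge3$ be bounded.*

*(a) If some critical pair is exposed, then $\Lambda>0$, and $\operatorname{Var}(\hat\ell)/r^2$ grows exponentially in $\gamma^2$.*

*(b) If every critical pair is exposed, then $\mathbb P(|\hat\ell-\ell|\le z\sqrt{\hat v})\to0$ for every fixed $z>0$.*

*(c) If $\boldsymbol a=\boldsymbol0$, then $\liminf\operatorname{Var}(\hat\ell)/r^2>0$, and $R(\gamma)=\mathcal O(1)$ if and only if $\Lambda=0$.*

*Proof:* Here $b_j=1-\rho_{ij}>0$ and $\Gamma_{jl}=\rho_{jl}-\rho_{ij}\rho_{il}$. The function $J=\min_iJ_i$ is a minimum of affine functions of $p$, so it is concave on $[0,\infty)$, and $J(0)=0$. Therefore $\Lambda=2J(2)-J(4)\ge0$, with equality exactly when $J$ is linear on $[0,4]$.

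Put $t_{ij}=\sqrt{(1-\rho_{ij})/(1+\rho_{ij})}$ and $t=\min t_{ij}$. When $\boldsymbol a=\boldsymbol0$ and $x>0$,
$$\max_j\overline\Phi(t_{ij}x)\le\mathbb E_{\mathbb Q_x}U=\mathbb P_x\big(\max_{j\ne i}X_j>x\big)\le d\,\overline\Phi(tx).\tag{11}$$
As $J$ does not depend on $\boldsymbol a$, (10) and (11) give $J(1)=t^2/2$. For any $\boldsymbol a$ we have $\alpha_i=\alpha e^{\mathcal O(\gamma)}$, and hence
$$r=\sum_i(\alpha_i-\mathbb EV_i)=\alpha e^{-J(1)\gamma^2+o(\gamma^2)}.\tag{12}$$

(a) Let $(i,j)$ be critical and exposed, and put $s^2=\operatorname{Var}\mu_j(\boldsymbol G)=\Gamma_{jj}-\tau_j^2>0$. Consider
$$\boldsymbol g=\lambda_p\operatorname{Cov}\big(\boldsymbol G,\mu_j(\boldsymbol G)\big),\qquad\lambda_p=\frac{pb_j}{\tau_j^2+ps^2}.$$
Then $q(\boldsymbol g)=\lambda_p^2s^2/2$, $\mu_j(\boldsymbol g)=\lambda_ps^2$, and $g_l=\lambda_p\Gamma_{jl}$ for $l\prec j$. At $p=1$ we have $\lambda_1=1/(1+\rho)$, so
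$$b_l-g_l=\frac{1+\rho-\rho_{il}-\rho_{jl}}{1+\rho}\ge\frac{1-\rho}{1+\rho}>0\qquad(l\prec j).$$
Thus $\boldsymbol g$ is still feasible for some $p\in(1,2)$. For this $p$,
$$J(p)\le\frac{pb_j^2}{2(\tau_j^2+ps^2)}<\frac{pb_j^2}{2\Gamma_{jj}}=pJ(1).$$
So $J$ is not linear on $[0,4]$, and $\Lambda>0$. Concavity also gives $J(2)<2J(1)$. The second claim now follows from Theorem 1 and (12).

(b) By (7), the sampling density relative to $\mathbb P(\cdot\mid X_i\ge\gamma)$ is at least one on the event that $X_i$ is the maximum. This event has conditional probability tending to one, so the total variation distance between the two laws tends to zero. Under the sampler, therefore, $\boldsymbol G/\gamma\to\boldsymbol0$ and $X_i/\gamma\to1$ in probability. It follows that $\gamma^{-2}\log w_j\to-b_j^2/(2\tau_j^2)$ in probability.

For every pair we have $b_j^2/\tau_j^2\ge t_{ij}^2\ge t^2$, and by hypothesis one of these inequalities is strict. Since $U\le\sum_jw_j$ and the $n_i$ are bounded, (12) gives $(\alpha-\hat\ell)/r\to0$ in probability. Proposition 1, applied in each stratum, gives $\sqrt{\hat v}\le\alpha-\hat\ell$. Hence $\sqrt{\hat v}/r\to0$, while $(\hat\ell-\ell)/r\to1$.

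(c) Put $\pi=\overline\Phi(t\gamma)$, so that $r\le d\alpha\pi$ by (11). Take a stratum with a critical pair, and fix $L>1$ with $de^{-Lt^2}<e^{-t^2}$. The events $\{X_i\le\gamma+1/\gamma\}$ and $\{X_i\ge\gamma+L/\gamma\}$ have sampling probabilities tending to $1-e^{-1}$ and $e^{-L}$. By (11), $\mathbb E[U\mid X_i]/\pi$ is at least $e^{-t^2}+o(1)$ on the first, and at most $de^{-Lt^2}+o(1)$ on the second. So
$$\liminf\operatorname{Var}(U)/\pi^2>0,\tag{13}$$
which proves the first claim.

If $\Lambda>0$, then $R$ diverges by Theorem 1. Suppose that $\Lambda=0$, so that $J(4)=2t^2$. Fix any stratum and any $j$. Let $\boldsymbol g^*$ minimize $F=q+2(h_j)_+^2$ over $D=\{\boldsymbol g:g_l\le b_l,\ l\prec j\}$.

We claim that $h_j(\boldsymbol g^*)>0$. Otherwise $\boldsymbol g^*\ne\boldsymbol0$, and for small $\epsilon>0$ the feasible point $(1-\epsilon)\boldsymbol g^*$ has value at most
$$(1-\epsilon)^2q(\boldsymbol g^*)+2\epsilon^2h_j(\boldsymbol0)^2<F(\boldsymbol g^*),$$
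a contradiction.

As $F-q$ is convex, optimality gives $F(\boldsymbol g)\ge F(\boldsymbol g^*)+q(\boldsymbol g-\boldsymbol g^*)$ on $D$. Let $\theta(y)=\overline\Phi(y)e^{y_+^2/2}$, which is at most $\min(1,1/y_+)$. Shifting the variable of integration by $\boldsymbol g^*$, we find
$$\mathbb E_{\mathbb P_x}[w_j^4;\mathcal E_j]\le e^{-x^2F(\boldsymbol g^*)}\,\mathbb E\,\theta\big(xh_j(\boldsymbol g^*)-\mu_j(\boldsymbol G)/\tau_j\big)^4=\mathcal O\big(x^{-4}e^{-2t^2x^2}\big).$$
In the last step we used $F(\boldsymbol g^*)\ge J(4)$, and the fact that the argument of $\theta$ exceeds $xh_j(\boldsymbol g^*)/2$ except with exponentially small probability. By (8), $\mathbb EU^4=\mathcal O(\pi^4)$ in every stratum. Together with (6) and (13), this gives $R=\mathcal O(1)$. $\square$

### 3.3 Examples

**Example 2 (Typical Correlation Matrices).** In BMR's order, coordinate 2 is visited first in every stratum except stratum 2, where coordinate 1 is first. Lebesgue-almost every correlation matrix has a unique maximal pair $\{i,j\}$ and no vanishing $\Gamma_{jl}$ in any stratum. For such a matrix, $\Lambda>0$ whenever $\{i,j\}\ne\{1,2\}$, and the coverage tends to zero whenever $2\notin\{i,j\}$.

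Reordering is not a general cure. If $d\ge3$ and all correlations equal $\rho\ne0$, the last coordinate is exposed under every order, so $\Lambda>0$. In contrast, if $d=2$ or the coordinates are independent, then $J(p)=pt^2/2$ and $\Lambda=0$. $\square$

**Example 3 (Negative Correlation).** The last row of BMR's Table 2 reports a relative error of $6.1\times10^{-16}$. After standardization, that instance has $d=100$, all correlations $-0.01$, $\gamma^2=61.105$ and $n_i=1000$. For the last coordinate $j$ of any stratum,
$$b_j=1.01,\qquad\tau_j^2=0.505,\qquad s^2=\operatorname{Var}\mu_j(\boldsymbol G)=0.4949.$$
Given $X_i\ge\gamma$, the event $X_i\le7.89$ has probability at least $1-e^{-(7.89^2-\gamma^2)/2}>0.43$. If also $\mu_j(\boldsymbol G)\ge7.5s$, then $w_j\ge\overline\Phi(3.8)$. Given such a value of $\mu_j(\boldsymbol G)$, the earlier $G_l$ have negative means and variances below one. So $\mathcal E_j$ has conditional probability at least $1-98\overline\Phi(7.8)>0.99$. By (8) and (11),
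$$\mathbb EU^2\ge0.43\cdot0.99\cdot\overline\Phi(7.5)\,\overline\Phi(3.8)^2>7.05\times10^{-23},\qquad\mathbb EU<4\times10^{-13}.$$
The true relative error is therefore at least $\sqrt{7\times10^{-23}/10^5}>2.6\times10^{-14}$. This is more than forty times the reported value. $\square$

**Example 4 (Conditional Mixture).** BMR's concluding suggestion is to draw $X_i\ge\gamma$, and then apply the mixture estimator to $\mathbb P(\max_{j>i}X_j\ge\gamma\mid X_i)$. For two standard coordinates with correlation $\rho\in(1/3,1)$, this gives $\alpha-\alpha_1U$, where $U=\overline\Phi\big((\gamma-\rho X_1)/\sqrt{1-\rho^2}\big)$. By Laplace's method,
$$-\gamma^{-2}\log\mathbb EU^p\to\chi(p)=\min_{x\ge1}\Big\{\frac{x^2-1}2+\frac{p(1-\rho x)_+^2}{2(1-\rho^2)}\Big\}.$$
The objective is convex, with derivative $1-p\rho/(1+\rho)$ at $x=1$. Hence $\chi(2)=2\chi(1)$, but $\chi(4)<4\chi(1)$. Since $\|U-\mathbb EU\|_4\ge\|U\|_4-\mathbb EU$, the kurtosis grows exponentially here as well. $\square$

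## 4 Poisson remainder estimator

We now simulate a Poisson process whose rate is exactly $r_k$. Arithmetic, comparisons, square roots, $\exp$, $\log$, and uniform and normal variates have unit cost. Throughout, $m=k+1\le d$, and $\Sigma$ may be singular. Constants in cost bounds depend only on $k$.

### 4.1 A Uniform Envelope

We need a rejection envelope for $m$ simultaneous exceedances whose quality does not depend on the parameters. Chopin (2011) gives such envelopes for $m=2$, with much better constants than ours. The next lemma covers every $m$. Its maximal determinant argument is the usual construction of an Auerbach basis. We write $\phi$ for the standard normal density.

**Lemma 1 (Envelope).** *Let $K\subset\mathbb R^s$, $1\le s\le m$, be given by $m$ weak linear inequalities. In $\mathcal O(1)$ operations we can either certify that $K$ has measure zero, or find $\boldsymbol z^*$ and an invertible matrix $H$ such that*
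$$\bar\phi(\boldsymbol z)=\phi(\boldsymbol z^*)\exp\big(1-\|H^{-1}(\boldsymbol z-\boldsymbol z^*)\|_\infty\big)$$
*satisfies $\bar\phi\ge\phi$ on $K$, and*
$$\int\bar\phi=e\,2^ss!\,|\det H|\,\phi(\boldsymbol z^*)\le C_m\int_K\phi,\qquad C_m=e^{2+m/2}2^m(m!)^2.$$

*Proof:* By enumerating active constraints, find the point $\boldsymbol z^*$ of $K$ nearest the origin, or find that $K$ is empty. Put $f(\boldsymbol y)=\langle\boldsymbol z^*,\boldsymbol y\rangle+\|\boldsymbol y\|_2^2/2$, so that $\phi(\boldsymbol z^*+\boldsymbol y)=\phi(\boldsymbol z^*)e^{-f(\boldsymbol y)}$. Define the polytope
$$P=\{\boldsymbol y\in K-\boldsymbol z^*:\ \langle\boldsymbol z^*,\boldsymbol y\rangle\le1,\ \|\boldsymbol y\|_\infty\le1\}.$$
It contains the origin and agrees with $K-\boldsymbol z^*$ near it. Enumerate its vertices, and choose $s$ of them as the columns of $H$ so as to maximize $|\det H|$. If no nonzero determinant exists, then $P$, and hence $K$, has measure zero. Otherwise Cramer's rule gives $\|H^{-1}\boldsymbol y\|_\infty\le1$ at every vertex, and so on all of $P$.

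For $\boldsymbol y\in K-\boldsymbol z^*$ we have $\langle\boldsymbol z^*,\boldsymbol y\rangle\ge0$. Both $\langle\boldsymbol z^*,\boldsymbol y\rangle$ and $\|\boldsymbol y\|_\infty$ are then at most $1+f(\boldsymbol y)$. By convexity, $\boldsymbol y/(1+f(\boldsymbol y))\in P$. Thus $\|H^{-1}\boldsymbol y\|_\infty\le1+f(\boldsymbol y)$, which is the domination.

Finally, $P$ contains a simplex of volume $|\det H|/s!$, on which $f\le1+s/2$. Since $\int e^{-\|\boldsymbol u\|_\infty}d\boldsymbol u=2^ss!$, the last claim follows. $\square$

To sample from the density proportional to $\bar\phi$, take $\boldsymbol z^*+\xi H\boldsymbol u$, with independent $\xi\sim\mathsf{Gamma}(s+1,1)$ and $\boldsymbol u$ uniform on $[-1,1]^s$. Indeed, integrating out $\xi$ shows that $\xi\boldsymbol u$ has density $e^{-\|\cdot\|_\infty}/(2^ss!)$.

Write $\boldsymbol X=\boldsymbol a+A\boldsymbol Z$, with $AA^\top=\Sigma$ and $\boldsymbol Z$ standard normal. For each set $I$ of $m$ indices, factor the principal submatrix $\Sigma_I=L_IL_I^\top$, with $L_I$ of full column rank. Apply the lemma to
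$$K_I=\{\boldsymbol z:\boldsymbol a_I+L_I\boldsymbol z\ge\gamma\boldsymbol1\}.$$
Call the envelope $\bar\phi_I$ and its integral $M_I$, with $M_I=0$ if $K_I$ has measure zero.

Let $A_I$ consist of the rows of $A$ in $I$, and put $O_I=(L_I^+A_I)^\top$, where $L_I^+$ is the pseudoinverse. Then $O_I$ has orthonormal columns and $A_I=L_IO_I^\top$. We can therefore draw $\boldsymbol Z$ given $O_I^\top\boldsymbol Z=\boldsymbol z$ as
$$\boldsymbol Z=\boldsymbol Z'+O_I(\boldsymbol z-O_I^\top\boldsymbol Z'),\qquad\boldsymbol Z'\text{ standard normal}.\tag{14}$$
This takes $\mathcal O(d)$ operations, including the computation of $O_I$.

**Algorithm 1** Estimating $\ell$ and its precision.

**Require:** $\gamma$, $\boldsymbol a$, $\Sigma$; order $k$; the value $B_k$; sample size $n\ge5$.

1. Compute $A$, all the envelopes, and $M=\sum_IM_I$. If $M=0$, return $\ell=B_k$.
2. Set $T\leftarrow0$. Repeat the following trial independently until there have been $n$ successes.
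   - Add to $T$ an exponential variable of rate $M$.
   - Choose $I$ with probability $M_I/M$, and draw $\boldsymbol z$ from $\bar\phi_I/M_I$.
   - Accept with probability $\mathbb I\{\boldsymbol z\in K_I\}\phi(\boldsymbol z)/\bar\phi_I(\boldsymbol z)$. On rejection, the trial fails.
   - Draw $\boldsymbol Z$ by (14). Compute the coordinates $X_j$ one at a time, in uniformly random order, stopping at the first $j$ with $X_j\ge\gamma$. The trial succeeds if $j\in I$.
3. **Return** $\tilde\ell=B_k+(-1)^k(n-1)/T$ and $\tilde v=(n-1)/T^2$.

### 4.2 Efficiency and Running Time

**Theorem 3 (Exact Quantification of Precision).** *Fix $k\ge0$. Let $d>k$ and $n\ge5$, let $\boldsymbol a$ and $\gamma$ be arbitrary, and let $\Sigma$ be positive semidefinite with positive diagonal. Suppose that $B_k$ is given. Step 1 takes $\mathcal O(d^3+d^{k+1})$ operations, and returns $\ell$ exactly if $r_k=0$. If $r_k>0$, then:*

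*(a) Step 2 takes $\mathcal O(nd^2)$ operations in expectation.*

*(b) $r_kT\sim\mathsf{Gamma}(n,1)$. If this law gives mass $1-\epsilon$ to $[g_1,g_2]$, then the interval with endpoints $B_k+(-1)^kg_1/T$ and $B_k+(-1)^kg_2/T$ contains $\ell$ with probability exactly $1-\epsilon$.*

*(c) $\mathbb E\tilde\ell=\ell$ and $\mathbb E\tilde v=\operatorname{Var}(\tilde\ell)=r_k^2/(n-2)$. Moreover,*
$$\frac{\operatorname{Var}(\tilde v)}{\operatorname{Var}^2(\tilde\ell)}=\frac{4n-10}{(n-3)(n-4)},\qquad\operatorname{Kurt}(\tilde\ell)=\frac{3(n+5)(n-2)}{(n-3)(n-4)}.$$

*Proof:* Step 1 consists of one factorization of $\Sigma$ and $\binom dm$ computations of bounded size. For $N\ge1$ we have $\binom Nm\frac mN=\binom{N-1}k$. Together with Lemma 1, this gives
$$\frac md\beta_m\le r_k\le\beta_m\le M\le C_m\beta_m.\tag{15}$$
In particular, $M=0$ exactly when $r_k=0$.

In one trial, the probability of choosing $I$, accepting, and obtaining $\boldsymbol X$ in a set $E$ is
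$$M^{-1}\,\mathbb P(\boldsymbol X\in E,\ \boldsymbol X_I\ge\gamma\boldsymbol1).$$
Summing over $I$, the accepted vectors have subprobability density $\binom Nm/M$ relative to $\mathbb P$. The first exceedance found is uniform among the $N$ exceedances, so it lies in $I$ with probability $m/N$. A trial thus succeeds with probability
$$p=\frac1M\,\mathbb E\Big[\binom Nm\frac mN;\,N\ge1\Big]=\frac{r_k}M.$$

Given $\boldsymbol X$, the expected number of coordinates computed is $(d+1)/(N+1)\le d/N$. The expected number per trial is therefore at most $pd/m$. By Wald's identity, at most $d/m$ coordinates are computed per success on average, each at cost $\mathcal O(d)$. By (15), the expected number of trials per success is $1/p\le C_md/m$. The remaining work in a trial is $\mathcal O(d)$, with $I$ chosen by binary search. This proves (a).

The exponential variables are independent of the outcomes of the trials. As in Huber (2017), the successes thin a Poisson process of rate $M$ to one of rate $Mp=r_k$, and $T$ is its $n$-th point. With (1), this proves (b).

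Part (c) follows by substituting the moments $\mathbb ET^{-j}=r_k^j/((n-1)\cdots(n-j))$ for $1\le j\le4$. $\square$

For example, with $k=1$ and $n=10$, every output has kurtosis $60/7$ whenever $r>0$. By (2), the ordinary sample variance of independent outputs has bounded relative error, uniformly in $d$, $\boldsymbol a$, $\Sigma$ and $\gamma$. This is the property that BMR sought. By Proposition 1, no unbiased estimator below $\alpha$ can have it with a standard deviation of larger order than $r$.

For $k\le2$, the costs in Theorem 3 are $\mathcal O(d^3)$ for the set-up and $\mathcal O(d^2)$ per sample, as for BMR's estimators.

**Corollary 1 (Variance Reduction).** *Let the marginals be standard, let $\Sigma$ be nonsingular with $d\ge3$, and keep the sample sizes bounded. As $\gamma\uparrow\infty$:*

*(a) For $k=1$, $\operatorname{Var}(\tilde\ell)/\operatorname{Var}(\breve\ell)$ decays exponentially in $\gamma^2$. The ratio $\operatorname{Var}(\tilde\ell)/\operatorname{Var}(\hat\ell)$ is bounded, and decays exponentially if some critical pair is exposed.*

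*(b) For $k=2$, $\operatorname{Var}(\tilde\ell)$ is exponentially smaller than the variances of $\breve\ell$, of $\hat\ell$, and of the second-order estimator $\alpha-2\beta/N$.*

*Proof:* By (5), both $r/\alpha$ and $r_2/r$ decay exponentially. Compare $r_k^2/(n-2)$ with (3), (4) and Theorem 2(a),(c). $\square$

**Remark 1 (Choosing the Order).** If the event is not rare, $r_k$ may exceed $r_0=\ell$. Assume that $r_k>0$. Run an independent pilot with $n=5$ for each order $j\le k$, and use the order $j^*$ with the largest $T$ in a fresh run. Put $r_*=\min_{j\le k}r_j$. The ratio of two independent $\mathsf{Gamma}(5,1)$ variables has fourth moment 70, so Markov's inequality gives $\mathbb P(j^*=j)\le70(r_*/r_j)^4$. Hence $\mathbb Er_{j^*}^4\le(1+70k)r_*^4$.

Conditioning on the pilots shows that $\tilde\ell$ and $\tilde v$ remain unbiased, and that the intervals remain exact. The variance is at most $\sqrt{1+70k}\;r_*^2/(n-2)$. The ratio $\mathbb E\tilde v^2/(\mathbb E\tilde v)^2$ grows by a factor of at most $1+70k$.

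### 4.3 Hardness of Reducing the Set-Up Time

To determine the precision of $B_k$ or of $\tilde\ell$ is to determine $r_k$. Even a very rough answer solves a clique problem.

**Proposition 2 (Reduction from Weighted Clique).** *Fix $k\ge2$. Give the complete graph on $d$ vertices integer weights $|\omega_{ij}|\le W$, where $W\ge1$. Put $\boldsymbol a=\boldsymbol0$, $\gamma=(dW)^2$, $\Sigma_{ii}=1$ and $\Sigma_{ij}=\omega_{ij}/\gamma$. For large $d$, any approximation of $\log r_k$ within $\gamma/4$ determines, by rounding, the maximum weight of a $(k+1)$-clique.*

*Proof:* The matrix $\Sigma$ is positive definite by diagonal dominance. For $|I|=m$, let $\omega(I)$ be the weight of the clique $I$. A Neumann expansion gives
$$\boldsymbol1^\top\Sigma_I^{-1}\boldsymbol1=m-2\omega(I)/\gamma+\mathcal O(W^2/\gamma^2).$$
For large $d$, the eigenvalues of $\Sigma_I$ and the entries of $\Sigma_I^{-1}\boldsymbol1$ lie in $[1/2,2]$. Integrating the density at $\gamma\boldsymbol1+\boldsymbol y$ over $\boldsymbol y\ge\boldsymbol0$, we obtain
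$$\mathbb P(\boldsymbol X_I\ge\gamma\boldsymbol1)\asymp\gamma^{-m}\exp\big(-\gamma^2\boldsymbol1^\top\Sigma_I^{-1}\boldsymbol1/2\big).$$
By (15),
$$\log r_k=-m\gamma^2/2+\gamma\max_I\omega(I)+\mathcal O(W^2+\log\gamma).$$
The error term is $o(\gamma)$ as $d\uparrow\infty$, uniformly in $W$. $\square$

The weighted clique hypothesis (see Lincoln et al., 2018) states that, for $m\ge3$ and $\epsilon>0$, no randomized word-RAM algorithm solves this $m$-clique problem for polynomially bounded weights in time $\mathcal O(d^{m-\epsilon})$. Under that hypothesis, no such algorithm finds $\log r_k$ within $\gamma/4$ in time $\mathcal O(d^{k+1-\epsilon})$. This matches the exponent in Theorem 3, although that theorem counts real operations.

## 5 Concluding remarks

The inefficiency found by BMR affects every one-sided estimator whose standard deviation is much larger than the distance from its mean to its bound. For the sequential estimator with nonsingular covariance, the exponent $\Lambda$ measures it exactly. Simulating the Bonferroni remainder as a Poisson rate removes it for all parameter values.

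For practical use, the envelope of Lemma 1 should be tightened. Theorem 3 also treats $B_k$ as exact, so an implementation must evaluate $B_k$ with an error well below $r_k/\sqrt n$. The value of $T$, which is computed without $B_k$, tells the user how much accuracy that requires.
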